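\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ch}{\operatorname{Ch}}

\title{Redundancy of Dropout Neural Networks:\\
A Square-Root Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A ReLU network has to grow if it is to keep computing the same function when each edge survives only with probability $p$. We determine the worst-case growth factor, up to lower-order terms, for every $p\in(0,1)$ and every fixed input dimension. Put $m=\log(W/\delta)$. Any ReLU network of size $W$ with values in $[0,1]$, whatever its architecture and weights, is approximated uniformly to accuracy $\varepsilon$, with probability $1-\delta$, by a dropout network of size
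\[
 Wm^{1/2+o(1)}+m^{1+o(1)}+O\bigl(\varepsilon^{-2}\log(1/\delta)\bigr).
\]
Conversely, there is a network with one input and width two for which every dropout network needs $\Omega(W\sqrt{m/\log m})$ edges, even at constant accuracy. The worst-case redundancy is therefore $(\log W)^{1/2+o(1)}$. It is smaller than the logarithm in von Neumann's repetition scheme, but it is not constant. The lower bound combines a valuation inequality with a martingale argument. The upper bound turns deleted edges into detectable erasures and runs the network on a coded memory with nested checkpoints. As a consequence, the accuracy exponent of dropout networks of unrestricted depth on the unit ball of $W^{n,r}([0,1]^d)$, $r>d/n$, is $\max\{d/(2n),2\}$.
\end{abstract}
\noindent\textbf{Keywords:} dropout neural networks; fault tolerance; redundancy; lower bounds; erasure codes.

\section{Introduction}

The approximation theory of ReLU networks consists largely of constructions that reach a given accuracy with few weights. These constructions rely on exact cancellations, and the loss of one edge can destroy them. Under dropout a constant fraction of all edges is lost, so it is not clear how much of the theory remains.

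We consider networks whose edges are retained independently with probability $p$, with the weights fixed in advance. As in \cite{manita,yao}, one sampled network $F_R$ has to be accurate at all inputs:
\begin{equation}\label{eq:success}
 \PP\Bigl\{\sup_{x\in[0,1]^d}|F_R(x)-f(x)|\le\varepsilon\Bigr\}\ge1-\delta .
\end{equation}
Yao \cite{yao} showed that, at depth at most logarithmic, the unit ball of $W^{n,\infty}$ requires size $\varepsilon^{-\max\{d/n,2\}}$ up to logarithms. The construction rebuilds a local Taylor approximation from averaged random modules, and it is specific to that approximation.

Behind this result lies a question that involves no smoothness class. If $f$ is computed by some ReLU network of size $W$, how large must a dropout network for $f$ be? This is von Neumann's redundancy problem \cite{neumann} for ReLU networks, and experience with Boolean circuits suggests two possible answers. Repeating each operation until its failure probability is below $1/W$ costs a factor $\log W$. On the other hand, the classical superlinear lower bounds only charge for reading the inputs. With a fixed number of inputs one might therefore expect a constant factor.

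We show that neither answer is right. For fixed $p,d,\varepsilon,\delta$, the worst-case size is
\[
 W(\log W)^{1/2+o(1)}.
\]
The upper bound applies to every ReLU network and every positive retention probability. Accuracy enters only through an additive term $\varepsilon^{-2}\log(1/\delta)$, which is unavoidable by \cite{yao}. Thus every deterministic size bound for uniform approximation of bounded functions transfers to dropout networks. In particular, we obtain the Sobolev exponent at unrestricted depth, which was left open in \cite{yao}.

The lower bound holds for a function of one variable, against all architectures and all real weights. To our knowledge it is the first unbounded lower bound on redundancy under random faults, for unrestricted architectures, that comes from the computation itself and not from its inputs or outputs.

Both bounds are in the model of \cite{yao}, which allows skip connections and weights of any magnitude. Our construction uses both freedoms and does not preserve depth. The hard function also has very large weights.

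Sections~\ref{sec:related} and~\ref{sec:mech} describe earlier work and the origin of the exponent $1/2$. Section~\ref{sec:main} states the results. The lower bound is proved in Section~\ref{sec:lower}, and the upper bound in Sections~\ref{sec:basic} and~\ref{sec:upper}. Section~\ref{sec:ext} contains consequences and variants.

\section{Related Work}\label{sec:related}

Random removal of units \cite{srivastava} and of edges \cite{wan} began as regularization methods. Manita et al.\ \cite{manita} proved that networks which remain random at evaluation time are universal approximators. The closest work to ours is \cite{yao}. We take from it the model, the lower bound for the output layer, and the four-edge trapezoid circuit from which our hard function is composed. Error propagation through a given network is studied in \cite{elmhamdi}.

For Boolean circuits with noisy gates, logarithmic redundancy suffices \cite{neumann,dobrushin,pippenger}. Our bundles of wires and their random interconnection follow that work. Functions of sensitivity $s$ require $\Omega(s\log s)$ noisy gates \cite{gacs,reischuk}; see \cite{pst} for parity. These bounds count the wires leaving the inputs and give nothing when there is one input. The cut-set bound \cite[Theorem B.1]{yao} is superlinear in the depth, but only for networks without skip connections.

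Zlokapa et al.\ \cite{zlokapa} protect ReLU units by concatenated median voting. They obtain polylogarithmic overhead below a failure threshold, which they estimate numerically at about $3.7\%$. Our overhead is sublogarithmic, and there is no threshold.

Computation on products of Reed--Solomon codes goes back to Spielman \cite{spielman}. Anshu et al.\ \cite{anshu} use products with many factors, decode one direction at a time, and route by Batcher's sorting network \cite{batcher}. We use the same devices over the reals. Those schemes compute over finite fields and use multiplication of variables, which a ReLU network cannot do exactly. Our checkpoints play the role that depth-robust graphs \cite{egs} play in preserving long paths.

Three further tools are borrowed. Counting the linear pieces of iterated tent maps is standard in depth separation \cite{telgarsky}. Lemma~\ref{lem:val} is an elementary case of Abhyankar's inequality \cite{abhyankar}. Voting over shifted copies to remove a thin exceptional set is an idea of \cite{lu}, also used in \cite{siegel}.

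\section{Theoretical Contributions and Underlying Mechanisms}\label{sec:mech}

This section is informal, and no proof depends on it.

\subsection{A weight must be present when it is needed}

Consider a deep narrow network whose $i$th step multiplies the current value by a number $w_i$. A ReLU network cannot fetch $w_i$ from a protected memory and then multiply by it exactly. The number has to be built into the edges through which the value is passing at that moment. If these edges are deleted, later edges must do the work, and all subsequent steps are postponed as well.

\subsection{Why the exponent is one half}

Suppose that a dropout network spends $C$ edges on each step. Somewhere it will lose a run of about $m=\log(W/\delta)$ consecutive edges, and it then falls $m/C$ steps behind. The $C$ edges at a given place must therefore be able to perform any one of $m/C$ different steps. If the weights of these steps are unrelated, this requires
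\[
 C\ge m/C .
\]
The same count suggests the construction. We store about $\sqrt m$ weights on about $\sqrt m$ edges with an erasure code, so that these edges can perform whichever step is due. About $\sqrt m$ faults are then needed to waste one attempt, and about $\sqrt m$ attempts can be wasted without harm.

\subsection{Making deletions visible}

An attempt can be repeated only if its failure is noticed. We keep correct values in $[2,3]$ and arrange that every deletion is either harmless or sends the result to $\{0\}\cup[4,\infty)$. This holds for all masks, so an unreliable part of the network may give no answer but never gives a wrong one. Long connections exploit the same property. They are first tried with little protection, and the few values that fail to arrive are sent again by a protected route.

\section{Preliminaries and Main Results}\label{sec:main}

Write $\sigma(t)=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$.

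\begin{definition}[Dropout network]
A ReLU network is a finite acyclic graph without parallel edges. A hidden unit $v$ computes $h_v=\sigma(b_v+\sum_{u\to v}w_{uv}h_u)$, and the output unit is affine. The size is the number of edges plus the number of non-input units plus one. In a dropout network each weight $w_{uv}$ is multiplied by its own independent Bernoulli$(p)$ mask. This includes the edges at the inputs and the output. Biases are not masked.
\end{definition}

\begin{definition}[Worst-case simulation size]
Let $S_*(W,\varepsilon,\delta)$ be the least $S$ with the following property. For every $f:[0,1]^d\to[0,1]$ computed by a ReLU network of size at most $W$, some dropout network of size at most $S$ satisfies \eqref{eq:success}.
\end{definition}

\begin{theorem}[Upper and lower redundancy bounds]\label{thm:main}
Let $0<p<1$, $d\ge1$, $W\ge8$, $0<\varepsilon<1/2$ and $0<\delta\le1/2$. Put $m=\log(W/\delta)$. Then
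\begin{align}
 S_*(W,\varepsilon,\delta)&\le C_{p,d}\Bigl[(W\sqrt m+m)\,e^{C\sqrt{\log m}}
        +\varepsilon^{-2}\log\frac1\delta\Bigr],\label{eq:upper}\\
 S_*(W,\varepsilon,\delta)&\ge c_p\Bigl[W\sqrt{\frac m{\log m}}+m\Bigr],\label{eq:lower}
\end{align}
where $C$ is an absolute constant and $c_p>0$.
\end{theorem}

\begin{corollary}[Matching exponent]\label{cor:match}
For fixed $p,d,\varepsilon,\delta$ as above,
\[
 S_*(W,\varepsilon,\delta)=W(\log W)^{1/2+o(1)}.
\]
If only $p$ and $d$ are fixed, then, as $m\to\infty$,
\[
 S_*(W,\varepsilon,\delta)=(W\sqrt m+m)\,m^{o(1)}+\Theta\Bigl(\varepsilon^{-2}\log\frac1\delta\Bigr)
\]
uniformly for $\delta<\min\{1/2,1-p\}$ and $\varepsilon\le\min\{1/1024,(1-p)/(512p)\}$.
\end{corollary}
\begin{proof}
The first statement is immediate. In the range of the second, \cite[Theorem 5.3]{yao} shows that the target $(1+x_1)/2$ requires $2^{-19}(1-p)p^{-1}\varepsilon^{-2}\log(1/\delta)$ edges. Combine this with Theorem~\ref{thm:main}.
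\end{proof}

Apart from $W,m,p,d,\varepsilon,\delta$, symbols are local to each of the following sections.

\section{Lower Bounds for Random Simulation}\label{sec:lower}

We first define the hard function. We then show that a short window of edges can make fast progress on only a few parts of it. Finally we show that a computation which stalls at random cannot keep meeting the right windows.

\subsection{The hard function}

Let $\pi_i$ be the $i$th prime and $\tau\ge2$ an integer. Put $a_i=\pi_i^\tau$ and, for $x\in[0,1]$,
\[
 \psi_i(x)=\min\{a_ix,\,1,\,3-3x\}=1-\sigma(1-a_ix)-\sigma(3x-2),
 \qquad f_{N,\tau}=\psi_N\circ\dots\circ\psi_1 .
\]
This function is computed by a network of width two and size $7N+1$.

\begin{theorem}[Superlinear lower bound]\label{thm:lower}
For each $p\in(0,1)$ there are $c,m_0>0$ such that the following holds when $\delta\le1/2$, $m=\log(W/\delta)\ge m_0$ and $W>\sqrt m$. For some $N\le(W-1)/7$ and all sufficiently large $\tau$, every dropout network with
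$\PP\{\|F_R-f_{N,\tau}\|_\infty<1/2\}\ge1-\delta$
has at least $cW\sqrt{m/\log m}$ edges.
\end{theorem}

The inverse branches of $\psi_i$ are $g_{i,1}(y)=y/a_i$ and $g_{i,0}(y)=1-y/3$. For $s\in\{0,1\}^i$, call
$I_s=g_{1,s_1}\circ\dots\circ g_{i,s_i}([0,1])$
a \emph{cylinder of level $i$}. We use three properties:
\begin{enumerate}
\item[(C1)] $|I_s|=\prod_{j\le i}a_j^{-s_j}3^{s_j-1}$.
\item[(C2)] The two children of a cylinder $I$ lie in $I$, at distance at least $|I|/3$ from each other.
\item[(C3)] On a cylinder of level $N-1$, the function $f_{N,\tau}$ is $0$ at the endpoints and $1$ at the midpoint.
\end{enumerate}

\subsection{Orders of magnitude}

Fix $N$ and a bound on the number of edges. Suppose that, for infinitely many $\tau$, a network within this bound has the approximation property of Theorem~\ref{thm:lower}. After isolated units are removed, only finitely many architectures occur. Pass to an infinite set of $\tau$ on which both the architecture and the set $A$ of successful masks are constant. Thus $\PP(A)\ge1-\delta$.

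Let $\mathbb F$ be the ultrapower of $\R$ along a nonprincipal ultrafilter on this set. It is an ordered field. The sequences of weights, biases and numbers $a_i$ define a network and a system of cylinders over $\mathbb F$. Properties (C1) and (C2) persist. For a mask in $A$, (C3) shows that the output is below $1/2$ at the endpoints of each cylinder of level $N-1$ and above $1/2$ at its midpoint. It is therefore not affine on any cylinder of level at most $N-1$. The masks keep their ordinary finite probability space.

Let $\Gamma$ be the quotient of $\mathbb F^\times$ by the subgroup of those $z$ for which $|z|$ lies between two positive reals, and let $\nu:\mathbb F^\times\to\Gamma$ be the quotient map. Written additively, $\Gamma$ is a vector space over $\Q$. A nonempty sum of elements with pairwise different values of $\nu$ is nonzero, because one term dominates. By unique factorization, a nontrivial product of integer powers of the $a_i$ tends to $0$ or $\infty$ with $\tau$. Hence $\nu(a_1),\dots,\nu(a_N)$ are linearly independent.

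\begin{lemma}[Magnitudes generated by few weights]\label{lem:val}
Let $K\subset\mathbb F$ be a field generated over $\Q$ by at most $\ell$ elements, and let $\Gamma_K$ be the span of $\nu(K^\times)$. Then $\dim\Gamma_K\le\ell$. If $V\subset\mathbb F$ is a $K$-vector space of dimension $r$, then $\nu(V\setminus\{0\})$ meets at most $r$ cosets of $\Gamma_K$.
\end{lemma}
\begin{proof}
If $\nu(z_1),\dots,\nu(z_j)$ are independent, then distinct monomials in the $z_i$ have different values. The $z_i$ are then algebraically independent over $\Q$, so $j\le\ell$ if they lie in $K$. Elements with values in different cosets still have different values after multiplication by nonzero elements of $K$. They are therefore linearly independent over $K$.
\end{proof}

\subsection{What a window of edges can do}

List the edges so that those with the same head are consecutive and the heads are in topological order. Cut the list into $T$ \emph{windows} of $\ell$ edges, the last possibly shorter. Let
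\begin{equation}\label{eq:kD}
 k=\lceil2+8\log_2(4\ell)\rceil,\qquad D=\lceil2\ell/k\rceil,
\end{equation}
and assume $N=nk$ for an integer $n$.

Let $z_v^{(t)}$ be the preactivation of $v$ when only the retained edges of the first $t$ windows are present. Put $h_v^{(t)}=\sigma(z_v^{(t)})$, and $h^{(t)}_v(x)=x$ for the input. An interval is \emph{$t$-flat} if all these functions are affine on it. Let $X_t$ be the least $j\in\{0,\dots,n-1\}$ such that some cylinder of level $jk$ is $t$-flat, and let $X_t=n$ if there is none.

The variable $X_t$ depends only on the masks of the first $t$ windows. We have $X_0=0$, and $X_T=n$ on $A$. If all edges of window $t$ are deleted, then $X_t=X_{t-1}$.

\begin{lemma}[A window serves few stages]\label{lem:window}
For each $t$ there is a set $Y_t$ of at most $D$ integers, not depending on the masks, that contains every integer $y$ with $X_{t-1}<y<X_t$.
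\end{lemma}
\begin{proof}
Let $K$ be generated by the weights in window $t$. For $y\in[n]$ let $U_y$ be the span of the $k-1$ vectors $\nu(a_i)$ with $(y-1)k<i<yk$. Define
\[
 Y_t=\{y:\dim(U_y\cap\Gamma_K)\ge k/2\}.
\]
The spaces $U_y$ are independent and $\dim\Gamma_K\le\ell$. Hence $|Y_t|\le D$.

Now fix a mask with $X_{t-1}<y<X_t$. Some cylinder $I$ of level $(y-1)k$ is $(t-1)$-flat, and no cylinder of level $yk$ is $t$-flat. By the ordering of the edges, only the heads $v$ of edges in window $t$ change at time $t$, and
\[
 z_v^{(t)}=z_v^{(t-1)}+\sum_{(u,v)\text{ retained in window }t}w_{uv}h_u^{(t)} .
\]
Let $V$ be the $K$-span of the slopes and intercepts on $I$ of $z_v^{(t-1)}$ for the heads $v$, and of $h_u^{(t-1)}$ for the tails $u$, of this window. Then $\dim V\le4\ell$. Applying $\sigma$ keeps an affine piece or replaces it by zero. By induction along the window, every affine piece on $I$ of $z_v^{(t)}$ or $h_v^{(t)}$, for a head $v$, has slope and intercept in $V$.

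A breakpoint of one of these functions is thus a ratio of two elements of $V$. The difference of two breakpoints is a ratio of two elements of the span of $V\cdot V$, which has dimension at most $(4\ell)^2$. By Lemma~\ref{lem:val}, the values of the nonzero differences lie in at most $(4\ell)^4$ cosets of $\Gamma_K$.

Let $I'\subset I$ be any cylinder of level $yk-1$. Each of its children contains a breakpoint. By (C2), the difference of these two breakpoints has value $\nu(|I'|)$. By (C1), as $I'$ varies, these values run through
\[
 \nu(|I|)-\sum_{(y-1)k<i<yk}s_i\,\nu(a_i),\qquad s_i\in\{0,1\}.
\]
If the image of $U_y$ in $\Gamma/\Gamma_K$ has dimension $\rho$, they meet at least $2^\rho$ cosets. Therefore $\rho\le4\log_2(4\ell)$, and $\dim(U_y\cap\Gamma_K)=k-1-\rho\ge k/2$.
\end{proof}

\subsection{Progress under random stalls}

The next lemma follows $D$ quantiles of the progress at once. Stalls keep them apart, so they have to share the $D$ elements of $Y_t$.

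\begin{lemma}[Speed limit]\label{lem:speed}
Let $0=X_0,X_1,\dots,X_T$ be integer random variables on a finite probability space, adapted to a filtration $(\mathcal F_t)$. Suppose that:
\begin{enumerate}
\item[(a)] the integers $y$ with $X_{t-1}<y<X_t$ lie in a deterministic set $Y_t$ of size at most $D$;
\item[(b)] $X_t=X_{t-1}$ on an event $Z_t\in\mathcal F_t$ that is independent of $\mathcal F_{t-1}$ and has probability at least $\kappa>0$;
\item[(c)] $X_T=n$ on an event $A$ with $\PP(A)\ge1-\delta\ge1/2$.
\end{enumerate}
Then $n\le2T+4(D+1)\,\delta\,(2/\kappa)^{2D}$.
\end{lemma}
\begin{proof}
For $0\le j\le D$ put
\[
 u_j=\tfrac12(\kappa/2)^j,\qquad
 Q_t(j)=\min\{x:\PP(X_t\le x,\ A)\ge u_j\}.
\]
Then $Q_0(j)=0$, $Q_T(j)=n$, and $Q_t(j)$ is nonincreasing in $j$. Let $y>Q_{t-1}(j)$ be an integer outside $Y_t$. By (a), $X_{t-1}\le Q_{t-1}(j)$ implies $X_t\le y$, and hence $Q_t(j)\le y$. Thus all integers of the interval $(Q_{t-1}(j),Q_t(j)]$, except possibly the last, lie in $Y_t$. In particular $Q_t(j)-Q_{t-1}(j)\le D+1$.

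Let $M_t=\PP(A\mid\mathcal F_t)$, and call $t$ \emph{regular} if $\EE|M_t-M_{t-1}|\le u_D$. Since
\[
 \sum_t\EE(M_t-M_{t-1})^2\le\operatorname{Var}(\mathbf 1_A)\le\delta,
\]
at most $\delta/u_D^2$ times are irregular. Let $t$ be regular, $j<D$, and $B=\{X_{t-1}\le Q_{t-1}(j)\}$. By (b),
\[
 \PP(X_t\le Q_{t-1}(j),\ A)\ge\EE[\mathbf 1_B\mathbf 1_{Z_t}M_t]
 \ge\kappa\,\EE[\mathbf 1_BM_{t-1}]-u_D\ge\kappa u_j-u_D\ge u_{j+1}.
\]
Hence $Q_t(j+1)\le Q_{t-1}(j)$. The intervals $(Q_{t-1}(j),Q_t(j)]$, $0\le j<D$, are therefore disjoint, and together they contain at most $|Y_t|+D\le2D$ integers. Summing the increments over all $t$ and all $j<D$ gives
\[
 Dn\le2DT+D(D+1)\,\delta/u_D^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\ell=\lfloor c_1\sqrt{m\log m}\rfloor$, where $24c_1^2\log(2/(1-p))=1$. Define $k,D$ by \eqref{eq:kD}, and put $n=\lfloor(W-1)/(7k)\rfloor$, $N=nk$ and $\kappa=(1-p)^\ell$. For large $m$ we have $\log m\le k=O_p(\log m)$ and $D\le3c_1\sqrt{m/\log m}$. Consequently $2D\log(2/\kappa)\le m/4$, and
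\[
 4(D+1)\,\delta\,(2/\kappa)^{2D}\le\delta e^{m/2}\le\sqrt W .
\]
Since $W>\sqrt m$, we have $k=O_p(\log W)$. Thus $n\ge W/(8k)\ge\max\{2\sqrt W,8\}$ for large $m$.

Suppose that fewer than $n\ell/8$ edges suffice for infinitely many $\tau$. Form the network over $\mathbb F$ and apply Lemmas~\ref{lem:window} and~\ref{lem:speed}, with $Z_t$ the deletion of window $t$. They give $T\ge n/4$. The network then has at least $(T-1)\ell\ge n\ell/8$ edges, a contradiction. Finally, $n\ell/8\ge cW\sqrt{m/\log m}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Setting the other inputs to zero reduces the problem to $d=1$. A network with $E$ edges is constant with probability at least $(1-p)^E$. The target $f(x)=x$ therefore gives $S_*\ge c_p\log(1/\delta)$. If $W\le\sqrt m$, then $m\le2\log(1/\delta)$ and this already proves \eqref{eq:lower}. If $W>\sqrt m$ and $m\ge m_0$, combine it with Theorem~\ref{thm:lower} and $m\le W+\log(1/\delta)$. For $m<m_0$ the bracket in \eqref{eq:lower} is bounded, and we decrease $c_p$.
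\end{proof}

\section{Simulation of Basic Operations}\label{sec:basic}

We reduce dropout to a model in which every failure is announced. In this section and the next, $f$ is computed by a ReLU network of size at most $W$, and is thereby defined on all of $\R^d$. Discarding unused inputs, we assume $d\le W$. We use only the inequality $m\ge\log(W/\delta)$, so we may assume that $m$ exceeds a large absolute constant.

\subsection{Erasure networks}

A \emph{gate} maps $(a,b)\in\R^2$ to $\lambda_1(a,b)$ if $\lambda_0(a,b)>0$ and to $\lambda_2(a,b)$ otherwise, where the $\lambda_i$ are affine. We call $\lambda_0$ its \emph{test}. A \emph{circuit} is an acyclic composition of gates. A bounded number of gates can add, multiply by a constant, apply $\sigma$, compare two numbers, or choose between two numbers.

\begin{definition}[Erasure network]
An erasure network is an acyclic network of \emph{processors} joined by wires. A wire carries a real number or the symbol $\bot$. Each processor $v$ applies a fixed circuit to what arrives; it can recognize and emit $\bot$. Its size $c_v\le m^{10}$ counts its gates and its incident wires. It also has an integer \emph{strength} $s_v\ge1$. The \emph{cost} of the network is $\sum_vc_vs_v$. There are $d$ input processors, holding the coordinates of $y\in[0,2]^d$, and one output processor. These have strength at least $m$.

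Given a set of \emph{faulty} processors, an \emph{execution} replaces by $\bot$ the contents of an arbitrary set of wires, each having a faulty endpoint.

The network \emph{computes $f$ reliably} if the following holds whenever the processors are faulty independently, with probabilities at most $m^{-30s_v}$. With probability at least $1-e^{-3m}$, no input or output processor is faulty, and every execution on every $y$ returns $f(y)$.
\end{definition}

\begin{theorem}[From erasures to dropout]\label{thm:realize}
If an erasure network of cost $\mathsf C$ computes $f$ reliably, then a dropout network of size $O_{p,d}(\mathsf C\log m+\varepsilon^{-2}\log(1/\delta))$ satisfies \eqref{eq:success}.
\end{theorem}

The rest of this section proves the theorem. Weights are chosen in topological order. At each stage, the units already built are bounded over all inputs and masks, which gives meaning to ``sufficiently large''.

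\subsection{Vetoes and checked affine maps}

A \emph{veto of width $w$} from a unit $a$ to a unit $v$, with threshold $\theta\ge0$, consists of $w$ parallel units $\sigma(a-\theta)$, each joined to $v$ by an edge of large negative weight. It is \emph{broken} if none of these $w$ two-edge paths is retained, which has probability $(1-p^2)^w$. Suppose that $a$ stays a fixed distance from $\theta$. Then under every mask the veto either has no effect or forces $v=0$. It has no effect if $a<\theta$, and it forces $v=0$ if $a>\theta$ and it is not broken.

A unit with bias one that receives only vetoes is a NOR gate. Its value always lies in $[0,1]$, and it lies in $\{0,1\}$ when the distances just mentioned are respected. Thus we can evaluate Boolean functions of threshold comparisons, correctly whenever no veto is broken.

Real values need a different device. By \cite[Theorem 6.2]{yao}, we cannot expect all wrong outcomes to be zero. We allow them to be zero or large.

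\begin{lemma}[Checked affine map]\label{lem:checked}
Let $a_1,\dots,a_c$ be bounded nonnegative units, and let $I_1,\dots,I_c\subset(0,\infty)$ be nondegenerate compact intervals. Assume that $a_i$ stays a fixed distance from the endpoints of $I_i$. Let $\lambda_0,\dots,\lambda_e$ be affine functions such that $\lambda_1(a),\dots,\lambda_e(a)$ are bounded away from zero whenever $a\in\prod_iI_i$. Say that $a$ \emph{passes} if $a\in\prod_iI_i$ and $\lambda_j(a)>0$ for all $j\ge1$. Assume that $\lambda_0(a)\in[2,3]$ when $a$ passes.

There is a network of size $O_{c,e}(1)$ with the following properties. Under every mask, either its output lies in $\{0\}\cup[4,\infty)$, or $a$ passes and the output is $\lambda_0(a)$. If $a$ passes and all edges are retained, the output is $\lambda_0(a)$.
\end{lemma}
\begin{proof}
Form the units $a_i'=\sigma(a_i+H_i)$ with $H_i>0$. Their values are $\tilde a_i+H_i$, where $\tilde a_i\in\{0,a_i\}$. For an affine function $\lambda$, let the unit $y_\lambda$ compute $\sigma(\lambda(a'-H))$, using one edge for each nonzero coefficient. Choose $1\ll H_1\ll\dots\ll H_c$. If any of its incoming edges is deleted, the missing offset of largest index dominates. Hence $y_\lambda$ equals $\sigma(\lambda(\tilde a))$, or zero, or a number above any bound fixed in advance.

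For $0<\alpha<\gamma$, consider the expression
\[
 s=\sigma(y-\alpha)+\sigma(\gamma-y)-(\gamma-\alpha).
\]
When the edges into and out of its two units are masked, the first term lies in $\{0,\sigma(y-\alpha)\}$ and the second in $\{0,\gamma,\sigma(\gamma-y)\}$. If $\alpha<y<\gamma$ and all four edges are retained, then $s=0$. In all other cases with $y\notin\{\alpha,\gamma\}$,
\[
 s\in\{\alpha-\gamma,\ \alpha,\ \alpha-y,\ y-\gamma,\ \max\{y,\alpha\}\}.
\]
So if $y$ is bounded away from $\alpha$ and $\gamma$, then $s$ is either zero or bounded away from zero, and $s=0$ implies $\alpha<y<\gamma$.

Apply this check to $y_{1+\lambda_j}$ for $1\le j\le e$, with the interval $[1,\gamma]$, where $\gamma$ exceeds all values of $1+\lambda_j(a)$ by one. Call the results $s_1,\dots,s_e$. Apply it also to $y_\lambda$ for the $i$th coordinate function $\lambda$, with the interval $I_i$, and call the result $s_{e+i}$. The output unit is
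\[
 \sigma\Bigl(y_{\lambda_0}+\sum_{j=1}^{e+c}K_js_j\Bigr),\qquad 1\ll K_1\ll\dots\ll K_{e+c}.
\]
If some $s_{e+i}\ne0$, the last nonzero term dominates and the output lies in $\{0\}\cup[4,\infty)$. Otherwise $\tilde a=a\in\prod_iI_i$. Each remaining $s_j$ is then zero or bounded away from zero, and the same conclusion holds unless they all vanish. If they all vanish, then $a$ passes and the output is $0$ or $y_{\lambda_0}$, where $y_{\lambda_0}\in\{0,\lambda_0(a)\}\cup[4,\infty)$. The last assertion of the lemma is clear.
\end{proof}

\subsection{Gates acting on bundles}

Given a bound $B\ge2$, encode $z\in[-B,B]$ as $\bar z=5/2+z/(2B)\in[2,3]$. A \emph{bundle of length $L$} consists of $L$ \emph{cells}, each containing $g$ units called \emph{slots}. The constant $g$ will depend only on $p$. The bundle \emph{represents} $z$ if every slot lies in
\begin{equation}\label{eq:clean}
 \{0,\bar z\}\cup[4,\infty).
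\end{equation}
This set is closed under addition. A slot is \emph{valid} if it equals $\bar z$, which can be recognized with the thresholds $1$ and $7/2$. A cell is \emph{live} if it has a valid slot. The bundle is \emph{full} if at least $4/5$ of its cells are live.

\begin{lemma}[A gate with announced failures]\label{lem:bundle}
Let $\phi$ be a function of at most two arguments that is affine once the outcomes of $O(1)$ affine tests $\lambda>0$ are known. Give each argument a default value. Suppose that the arguments are represented by bundles with lengths in $[L/2,2L]$. On all arguments that can occur, defaults included, assume that $|\phi|\le B$ and that each test is zero or has absolute value at least $2\mu>0$.

There is a dropout network of size $O_p(L)$ with an output bundle of length $L$, and an event of probability at most $e^{-L}$, called a \emph{fault} and depending only on the masks of this network, such that:
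\begin{enumerate}
\item[(a)] Under every mask each argument is either accepted or rejected. The output represents the value of $\phi$ with the rejected arguments replaced by their defaults.
\item[(b)] If there is no fault, the output is full and every full input bundle is accepted.
\end{enumerate}
\end{lemma}
\begin{proof}
All vetoes below have a constant width $w$.

\emph{Acceptance.} Consider an input bundle of length $L'$. For each cell, a Boolean subnetwork computes the indicator that the cell is live. Join this indicator to a \emph{counter} unit of bias one by $w$ two-edge paths, each of weight $1/(L'wp^2)$. The subnetwork and its paths form a \emph{link}. A link is \emph{defective} if one of its vetoes is broken, or if the number of retained paths differs from $wp^2$ by more than one percent. The counter takes finitely many values, all in $[1,1+p^{-2}]$. Choose $\theta\in[1.45,1.55]$ outside these values. By definition, the argument is accepted when its counter exceeds $\theta$.

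\emph{Wiring.} Assign to each output cell a list of $200$ input cells, so that every set of at least $L'/4$ input cells is missed by at most $L/20$ lists. Independent uniform choices fail with probability at most $2^{3L}(3/4)^{10L}<1$, so such lists exist. In each output cell, a Boolean subnetwork finds the first valid slot among the $200g$ listed slots.

For each input bundle, every output slot has its own $200g$ \emph{relays} and its own \emph{collector}. A relay copies one listed slot, and it is vetoed unless that slot is reported to be the first valid one. The collector adds the relays. Under every mask it holds a sum of input slots, so it lies in the set \eqref{eq:clean} for that argument.

\emph{Cases.} A \emph{case} specifies which arguments are accepted and how the tests come out. Divide the $g$ slots of each output cell as evenly as possible among the $O(1)$ cases. Each slot is the output of Lemma~\ref{lem:checked}. It checks that each counter lies in $[\theta,2+p^{-2}]$ or in $[1/2,\theta]$, as its case prescribes. It checks that the collector of each accepted argument lies in $[1,7/2]$. For each test $\lambda$ it checks $\lambda-\mu>0$ or $\mu-\lambda>0$. It returns the code of the corresponding affine piece of $\phi$. Only the true case can pass, which proves (a).

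\emph{Faults.} Call an output cell \emph{defective} if one of its vetoes is broken, or if the following fails for some case and some choice of one listed slot per input: there is an output slot of that case which retains the paths through the chosen relays and all edges of its checked map. The probability of the second event is at most $Cg^2(1-p^C)^{\lfloor g/C\rfloor}$ for an absolute $C$. Choosing first $g$ and then $w$, we make each link and each cell defective with probability at most a prescribed $\eta>0$. These at most $5L$ events are independent. Declare a fault if more than $p^2L/100$ of them occur. This has probability at most $2^{5L}\eta^{p^2L/100}\le e^{-L}$ for small $\eta$.

Without a fault, the counter minus one is within $0.03$ of the fraction of live cells. Full inputs are thus accepted, and an accepted input has at least $L'/4$ live cells. An output cell is live if it is not defective and its list for each accepted input contains a live cell. This excludes at most $0.11L$ cells, which proves (b).
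\end{proof}

\subsection{Inputs, discontinuities, and the output}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
\emph{Processors.} The values in the erasure network are bounded over all inputs and executions. We can therefore reserve two numbers outside their range, one for $\bot$ and one for a symbol $\top$. A processor reads each incoming wire by a copy gate with default $\bot$. Each internal gate has default $\top$ and is modified to return $\top$ if an argument is $\top$. Each outgoing wire starts at a copy gate with default $\bot$ that also turns $\top$ into $\bot$. Let $B\ge2$ bound all resulting values.

Realize the gates of processor $v$ by Lemma~\ref{lem:bundle}, with length $\lceil42s_v\log m\rceil$. On a wire between processors of different lengths, insert copy gates with default $\bot$ whose lengths successively double or halve. Charge their size to the stronger endpoint and their faults to the weaker one. Call a processor faulty if one of its gates has a fault. These events are independent and have probability at most $O(c_v)m^{-42s_v}\le m^{-30s_v}$. The total size is $O_p(\mathsf C\log m)$.

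By Lemma~\ref{lem:bundle}(b), a rejection inside a processor occurs only if that processor is faulty, and its only effect is to replace some outputs by $\bot$. A rejection on a wire occurs only if an endpoint is faulty. Hence the represented values form an execution, provided that the margin $\mu$ required by the lemma exists.

\emph{Inputs.} Take small parameters $\xi>0$ and $\zeta\in(0,1)^d$, and let
\[
 y_i=\zeta_i+x_i\mathbf 1\{x_i>\xi\}.
\]
In each cell of the bundle for $y_i$, half of the slots use Lemma~\ref{lem:checked} to check $x_i\in[\xi,2]$ and return the code of $x_i+\zeta_i$. The others return the code of $\zeta_i$ after checking that a common NOR unit lies in $[1/2,2]$. This unit is vetoed when $x_i>\xi$, by a veto of width $O_p(L)$, where $L$ is the length for the input processor. Outside an event of probability $e^{-L}$, which we count as a fault of that processor, the bundle is full and represents $y_i$. This requires $x_i$ to stay away from $\xi$.

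\emph{Margins.} Once all test outcomes and all acceptance decisions are fixed, every test is an affine function of $y$. Let $\Lambda$ be the finite set of nonconstant affine functions obtained in this way. It does not depend on $\xi$, $\zeta$ or the weights of the dropout network. Call $x$ \emph{exceptional} if $x_i=\xi$ for some $i$, or if $\lambda(Px+\zeta)=0$ for some $\lambda\in\Lambda$ and some coordinate projection $P$. On a compact set without exceptional points, all required margins exist.

Take $4d$ copies of the construction, with different parameters $(\xi,\zeta)$. Each exceptional equation has the form $\langle a,x\rangle=t$, where $a$ is fixed and $t$ is a nonconstant affine function of the parameters of its copy. Any $d+1$ vectors $a$ are linearly dependent. A common solution of equations from $d+1$ copies would therefore impose a nontrivial affine relation on the parameters. We choose the parameters outside these finitely many relations. Then every $x\in[0,1]^d$ is exceptional for at most $d$ copies. By compactness this remains true when the exceptional sets are enlarged to small open neighborhoods. We choose the weights of each copy for the complement of its neighborhood, and say that the copy is \emph{correct} there.

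\emph{Output.} Let $J=\lceil14/(p^2\varepsilon)\rceil$. Take the parameters above so small that $|f(y)-f(x)|\le1/J$ in every copy. By further copy gates, bring each output bundle to length $L_0=\lceil\log(64dJ/\delta)\rceil$. In each copy, outside an event of probability $3e^{-3m}+2e^{-L_0}$, this bundle is full and represents $f(y)$ at every $x$ where the copy is correct.

For each $i\in[J]$ build a counter, as in Lemma~\ref{lem:bundle}, over all $4dL_0$ final cells. Its indicators ask whether a cell has a slot between the code of $i/J$ and $7/2$. They always lie in $[0,1]$. In a correct copy they have a margin when $|f(x)-i/J|\ge2/J$. At each $x$, at least three quarters of the copies are correct. Outside an event of probability $e^{-L_0}$, the counter minus one is therefore at least $3/5-0.03$ when $i/J\le f(x)-2/J$, and at most $1/4+0.03$ when $i/J\ge f(x)+2/J$. Two successive NOR gates, with vetoes of width $O_p(L_0)$, produce a unit $b_i\in[0,1]$ that equals one in the first case and zero in the second. They fail with probability at most $e^{-L_0}$. Since $d\le W$ and $e^{-m}\le\delta/W$, the events excluded so far have total probability at most $\delta/2$.

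Join each $b_i$ to the output by $h$ two-edge paths of weight $1/(Jhp^2)$. Let $A_i$ be the number of retained paths divided by $hp^2$, so that $F_R=J^{-1}\sum_iA_ib_i$. At most four indices are undecided at any $x$. Hence
\[
 \|F_R-f\|_\infty\le\frac{3+4p^{-2}}J+\max_{i\le J}\Bigl|\frac1J\sum_{j\le i}(A_j-1)\Bigr| .
\]
The first term is at most $\varepsilon/2$. By Hoeffding's maximal inequality, the second exceeds $\varepsilon/2$ with probability at most $2\exp(-Jhp^4\varepsilon^2/2)$. This is at most $\delta/2$ for some $h$ with $Jh=O_p(\varepsilon^{-2}\log(1/\delta))$. The counters have size $O_{p,d}(JL_0)$, which is of no larger order.
\end{proof}

\section{Simulation of Arbitrary Networks}\label{sec:upper}

The upper bound \eqref{eq:upper} follows from Theorem~\ref{thm:realize} and the next result.

\begin{theorem}[Sublogarithmic overhead]\label{thm:erasure}
The function $f$ is computed reliably by an erasure network of cost at most $(W\sqrt m+dm)\,e^{C\sqrt{\log m}}$.
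\end{theorem}

A \emph{module} is a set of at most $m^{10}$ processors. It is \emph{overloaded} if the total strength $Z$ of its faulty processors is at least $m$. Since $\EE\,m^{20Z}\le(1+m^{-10})^{m^{10}}\le e$,
\begin{equation}\label{eq:overload}
 \PP\{Z\ge m\}\le e\,m^{-20m}.
\end{equation}
We designate modules as we go, and show that all executions are correct when none of them is overloaded. The rest of the argument is deterministic.

Let $r$ be the least positive integer with $2^{r^2}\ge\sqrt m$, and put
\[
 b=2^r,\qquad k=b^r,\qquad n=(2b)^r=2^rk,\qquad t=(b/2)^r=2^{-r}k,\qquad \beta=16^{-r}k .
\]
Then $\sqrt m\le k\le4^r\sqrt m\le m$. We write $\omega$ for any factor bounded by $2^{O(r)}=e^{O(\sqrt{\log m})}$. This absorbs fixed powers of $b$ and of $\log m$.

\subsection{A coded memory}

Index a vector $z\in\R^k$ by $[b]^r$. Let $\hat z$ be its interpolating polynomial of degree less than $b$ in each variable. The \emph{symbols} of $z$ are the $n$ numbers $\hat z(j)$, $j\in[2b]^r$.

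Suppose that at least $b$ of the $2b$ symbols on an axis-parallel line have arrived. A circuit of size $O(b^3)$ then recovers the value at every point $i$ of the line. It multiplies the symbol at $j$ by the constant $(i-l)/(j-l)$ for each other position $l$ that arrived, and sums over the positions $j$ that arrived. If fewer than $b$ symbols arrive, it returns $\bot$.

A \emph{block} is a tuple of $O(1)$ vectors of $\R^k$, stored by one processor for each position $j$. It always has a \emph{nominal value}, and each stored symbol is either the symbol of that value or $\bot$. A position is \emph{lost} if its processor is faulty or one of its symbols is $\bot$. A block is \emph{healthy} if at most $t/4$ positions are lost, and \emph{fresh} if at most $t/8$ are lost. Two fresh blocks, read together position by position, form a healthy block. A constant block is generated by the processors that read it and has no lost positions.

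To communicate with a layer of $n$ processors of strength $s$, we make them the leaves of a complete binary tree whose nodes at height $i$ have strength $2^is$. A leaf is \emph{cut} if it or one of its ancestors is faulty. Faults of total strength less than $\beta s$ cut fewer than $\beta$ leaves. A tree can do any one of three things:
\begin{itemize}
\item broadcast a value from the root to all uncut leaves, the others receiving that value or $\bot$;
\item bring to the root a value common to the leaves, if some uncut leaf has it;
\item count the leaves that report a one, missing only cut leaves.
\end{itemize}

A \emph{device of strength $s$} consists of $O(r)$ such layers and trees, and $O(r)$ scalar processors of strength $ns$. All its processors have size at most $\omega$, so it costs $sk\omega$. It is \emph{damaged} if its faulty processors have total strength at least $\beta s$. In an undamaged device no root or scalar processor is faulty.

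\begin{lemma}[Memory operations]\label{lem:memory}
The following operations can be performed inside a device. Every number they output is correct or $\bot$. The additional assertions hold if the device is undamaged, its scalar arguments are present, and at most $t$ positions of the input block are lost.
\begin{enumerate}
\item[(a)] \emph{Refresh}: copy a block. The copy is fresh.
\item[(b)] \emph{Read}: given $i$, compute $z_i$. The result is not $\bot$.
\item[(c)] \emph{Table product}: for a fixed $w\in\R^k$, given $i$ and $h\in\R$, compute $w_ih$. The result is not $\bot$.
\item[(d)] \emph{Write}: given $i$ and $h$, add $h$ to $z_i$. At most $\beta$ further positions are lost.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use $r$ layers. In layer $a$, each symbol is recomputed from its line in direction $a$ in the previous layer. For $A\subset[2b]^r$, let $\Psi_a(A)$ be the union of the lines in direction $a$ that contain more than $b/2$ points of $A$. If the lost set before layer $a$ is contained in $A\cup A'$, then the lost set after it is contained in
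\[
 \Psi_a(A)\cup\Psi_a(A')\cup\{\text{faulty positions of layer }a\}.
\]
We may therefore follow the initial losses and the new faults separately. For the initial lost set $A$, induction gives $\Psi_a\cdots\Psi_1(A)=[2b]^a\times A_a$ with $|A_a|<t(2/b)^a$. Hence $A_r$ is empty. Since $|\Psi_a(A')|\le4|A'|$, the new faults account for at most $4^r\beta\le t/8$ final losses.

(b) Broadcast $i=(i_1,\dots,i_r)$ to each of $r$ layers. Processor $j$ of layer $a$ computes
$\hat z(i_1,\dots,i_a,j_{a+1},\dots,j_r)$
from its line in direction $a$ in the previous layer. It is lost only if it is cut or more than half of that line is lost. The numbers $e_a$ of lost positions thus satisfy $e_a\le2e_{a-1}+\beta$, so $e_r\le2^r(t+\beta)\le2k$. Every other processor of the last layer holds $z_i$. As $2k+\beta<n$, a tree brings this value to its root.

(c) Broadcast $h$, and let processor $j$ multiply it by the constant $\hat w(j)$. This stores the vector $hw$ with fewer than $\beta$ lost positions. Now apply (b).

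(d) Broadcast $(i,h)$. Processor $j$ adds $h\prod_{a=1}^r\ell_{i_a}(j_a)$ to its symbol, where $\ell_1,\dots,\ell_b$ are the Lagrange polynomials on $[b]$. Each factor is selected from $b$ constants, so $O(rb)$ gates suffice.
\end{proof}

Part (c) is the step suggested in Section~\ref{sec:mech}. The same $k\omega$ gates can apply any one of $k$ real weights.

\begin{lemma}[Checkpoints]\label{lem:check}
There is a device $\Ch(u,v)$ whose output block has the nominal value of $u$ or of $v$. Suppose that it is undamaged. If $u$ is healthy, the output is fresh and has the value of $u$. If $v$ is healthy, the output is fresh.
\end{lemma}
\begin{proof}
A first layer receives $u$, and a tree counts the positions at which all symbols arrived. The root chooses $u$ if the count is at least $n-t/2$, and $v$ otherwise. The choice is broadcast to a second layer, which takes its symbols from the first layer or from $v$ accordingly. A processor that does not receive the choice outputs $\bot$. The result is refreshed.

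In an undamaged device, a healthy $u$ gives a count of at least $n-t/4-\beta$, so it is chosen. Whenever $u$ is chosen, or $v$ is chosen and is healthy, the second layer has at most $t/2+2\beta\le t$ lost positions. Lemma~\ref{lem:memory}(a) applies.
\end{proof}

\subsection{Running \texorpdfstring{$\sqrt m$}{sqrt m} steps at the price of one}

A \emph{block operation} maps one or two blocks to a block by a circuit with $O(k)$ gates. The vectors of its output may be passed to a bounded number of later operations.

\begin{lemma}[Block operations]\label{lem:block}
A block operation can be performed by a module of cost $m\omega$. If its inputs are fresh and it is not overloaded, its output is fresh and correct.
\end{lemma}
\begin{proof}
Write the circuit as a program of $N=O(k)$ instructions. Each instruction reads two cells, applies a gate, and adds the result to a cell that was zero. The state consists of the inputs, a work space, the outputs and a program counter, so it is one block. The addresses and gate coefficients of all instructions fill $O(1)$ fixed tables of length $k$.

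Let $\Phi$ execute the current instruction and advance the counter. After the last instruction, $\Phi$ changes nothing. It needs $O(1)$ reads, table products and writes; a table entry itself is the table product with $h=1$. The scalar processors extract the digits of addresses and pass on any $\bot$ that they receive. After a final refresh we obtain a \emph{step device}. Its nominal output is $\Phi(u)$, and this output is fresh if the device is undamaged and $u$ is healthy.

Let $U_0$ be a step device of strength one. Define $U_j(u)=u_2$ by
\[
 u_0=\Ch(u,u),\qquad u_1=\Ch(U_{j-1}(u_0),u_0),\qquad u_2=\Ch(U_{j-1}(u_1),u_1),
\]
where these three checkpoints have strength $2^j$. Then $U_j$ contains $2^j$ step devices and costs $(j+1)2^jk\omega$. Its nominal output is always $\Phi^a(u)$ for some $a\ge0$.

Call a step \emph{useful} in $U_j$ if its device is undamaged, and so are the three checkpoints of each call of $U_1,\dots,U_j$ that contains it. We claim that if $u$ is healthy and there are $e\ge1$ useful steps, then the output is fresh and $a\ge e$. This is clear for $j=0$. For $j\ge1$, the three outer checkpoints are undamaged, so $u_0,u_1,u_2$ are fresh by Lemma~\ref{lem:check}. By induction, a subcall with useful steps returns a fresh block, which the next checkpoint adopts. A subcall without useful steps cannot decrease the exponent. This proves the claim.

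A damaged device of strength $2^i$ contains faults of total strength at least $\beta2^i$, and it makes at most $2^i$ steps useless. If the module is not overloaded, fewer than $m/\beta$ steps are useless. Let $s_*=2^j$ be the least power of two with $s_*\ge N+m/\beta$. Then $U_j$ completes the program. Since $m/\beta\le16^rk$, we have $s_*\le k\omega$, and the cost is $k^2\omega=m\omega$.
\end{proof}

From now on $s_*$ denotes a fixed strength with $m/\beta\le s_*\le k\omega$. A device of this strength costs $m\omega$. We treat it as a module, and it is undamaged unless overloaded.

\subsection{Moving values between blocks}

We now regard a block as $k$ \emph{records} of $O(1)$ real fields each. The zero record is \emph{blank}.

\begin{lemma}[Delivery by sorting]\label{lem:deliver}
Suppose that $q$ blocks hold records, each blank or labeled by an integer in $[B]$, and that $Bh\le qk$. Then $O(q\log^2(qk))$ block operations produce $B$ consecutive segments of $h$ records with the following property. Segment $i$ contains all records labeled $i$, padded with blanks, or $h$ of them if there are more than $h$.
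\end{lemma}
\begin{proof}
Pad lists to a power of two. Batcher's bitonic network \cite{batcher} sorts $2^u$ records in $O(u^2)$ layers. Each layer compares positions that differ in one fixed binary digit. Since $k$ is a power of two, a layer acts within blocks or on pairs of blocks, and takes $O(q)$ block operations.

Add $h$ dummy records for each label. Sort by label, with dummies last within a label and blanks at the end. Simultaneously blank every record whose label equals that of the record $h$ places earlier. For each block this involves at most two other blocks. Exactly $h$ records of each label remain. Sort again and blank the dummies.
\end{proof}

Sorting alone would move values at a cost of $\log^2W$ block operations per block. That is too much, and we use it only for small sets and for repairs.

\begin{lemma}[Permutations]\label{lem:perm}
For $q\le e^{2m}$, any fixed permutation of the entries of $q$ fresh blocks can be performed at cost $qm\omega$. If no module is overloaded, the output blocks are fresh and correct.
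\end{lemma}
\begin{proof}
Let $P=m^5$. If $q\le P$, label each entry by its destination and apply Lemma~\ref{lem:deliver} with $h=1$. Otherwise divide the source blocks, and also the destination blocks, into $\lceil q/P\rceil$ groups of at most $P$ blocks. Attach to each entry its destination group and its position in that group.

A \emph{quick pass} along a permutation works as follows. Each source block is decoded by a single processor of strength one, which performs a refresh internally and sends out the $k$ records. Each destination block is encoded by a single processor of strength one, which outputs $\bot$ everywhere unless all its $k$ records arrive. These processors have size at most $m\omega$. The encoded block is the first argument of a checkpoint of strength $s_*$, whose second argument is the blank block. A quick pass costs $qm\omega$. Each block it returns is fresh, and is either correct or blank. It is correct if its encoder and the at most $k$ decoders feeding that encoder are not faulty.

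Make a quick pass along the given permutation. Then send a copy of the result back by a second quick pass along the inverse. At the source, blank every record that has returned, and call the others \emph{pending}. A record that is not pending has reached its destination.

A given record can be pending only if one of at most $2(k+1)$ specified processors of strength one is faulty. Each processor is specified in this way by at most $k^2$ records. For each source group and each destination group, declare the processors specified by its records to be a module. There are at most $2Pk(k+1)\le m^{10}$ of them. If these modules are not overloaded, at most $H=mk^2$ pending records start in any one group, and at most $H$ are addressed to any one group.

Apply Lemma~\ref{lem:deliver} three times, adding blank blocks where necessary.
\begin{enumerate}
\item Within each source group, compress the pending records into $H$ places.
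\item Deliver all these records to their destination groups, with $h=H$.
\item Within each destination group, deliver the records from the first quick pass and from step 2 to their positions, with $h=1$.
\end{enumerate}
In step 3 each position has one record or two identical records, so the result is correct. Steps 1 and 3 take $O(q\log^2m)$ block operations. Step 2 involves $\lceil q/P\rceil mk\le2q/m^3$ blocks. Since $\log^2(qk)=O(m^2)$, it takes $O(q)$ block operations.
\end{proof}

\subsection{Network assembly}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
Consider a circuit with at most $qk$ gates, each of fan-out at most two. Suppose that the values on its entering wires are supplied in $2q$ fresh blocks, in a prescribed order, and that the values on its leaving wires are required in the same form. Let $\mathsf T(q)$ be the worst-case cost of this task. For $q\le9$, Lemma~\ref{lem:block} gives $\mathsf T(q)\le m\omega$.

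For $q\ge10$ put $a=\lceil\sqrt q\rceil$, and cut a topological order of the gates into $a$ parts of at most $ak$ gates. Regard the entering wires as one more sender and the leaving wires as one more recipient. For each pair of a sender and a recipient, keep the values passing between them in separate blocks, padded with zeros. Each part then receives at most $3a$ blocks and sends at most $3a$ blocks.

Process the parts in order. Lemma~\ref{lem:perm} packs the incoming values of a part into $2a$ blocks. The part is evaluated recursively, and a second permutation separates its results by recipient. Two further permutations of $O(q)$ blocks treat the entering and leaving wires. Hence
\[
 \frac{\mathsf T(q)}q\le\Bigl(1+\frac3{\sqrt q}\Bigr)\frac{\mathsf T(a)}a+m\omega .
\]
The recursion has $O(\log\log q)$ levels, and the product of the factors $1+3/\sqrt q$ along it is bounded. For $q=O(e^m)$ we obtain $\mathsf T(q)\le qm\omega$.

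After splitting sums and inserting copy gates, the ReLU network for $f$ becomes such a circuit with $O(W)$ gates and one entering wire per input. Thus $q=O(W/k+1)$. Each input processor feeds a device of strength $s_*$ that writes $y_i$ into a zero block and refreshes it. One permutation of $O(q+d)$ blocks puts these values in place. A final read of strength $s_*$ returns $f(y)$. The total cost is
\[
 (q+d)\,m\omega\le(W\sqrt m+dm)\,\omega .
\]
We make each input or output processor a module of its own. There are at most $e^{2m}$ modules in all. By \eqref{eq:overload}, the probability that one of them is overloaded is less than $e^{-3m}$.
\end{proof}

\section{Sobolev Classes and Other Settings}\label{sec:ext}

\begin{corollary}[Sobolev balls at unrestricted depth]\label{cor:sobolev}
Fix $p\in(0,1)$, $0<\delta<\min\{1/2,1-p\}$, integers $n,d\ge1$, and $r\in[1,\infty]$ with $r>d/n$. Let $S(\varepsilon)$ be the least size for which \eqref{eq:success} can be achieved for every $f$ with $\max_{|\alpha|\le n}\|D^\alpha f\|_{L^r([0,1]^d)}\le1$. Then, as $\varepsilon\to0$,
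\[
 c\,\bigl(\varepsilon^{-d/(2n)}+\varepsilon^{-2}\bigr)\le S(\varepsilon)\le
 \varepsilon^{-d/(2n)}\bigl(\log(1/\varepsilon)\bigr)^{1/2+o(1)}+C\varepsilon^{-2}.
\]
In particular, $S(\varepsilon)=\Theta(\varepsilon^{-2})$ when $d<4n$.
\end{corollary}
\begin{proof}
By \cite[Theorem 1]{siegel}, ReLU networks of width $25d+31$ and depth $L$ approximate this ball uniformly with error $O(L^{-2n/d})$. Size $W=O(\varepsilon^{-d/(2n)})$ thus gives error $\varepsilon/2$. The ball is uniformly bounded, so we may rescale the output and apply \eqref{eq:upper}. The lower bound for $r=\infty$ and every depth is contained in \cite[Theorem 4.3]{yao}, and the balls with smaller $r$ contain that one.
\end{proof}

\paragraph{Node dropout.}
Theorem~\ref{thm:lower} also holds when hidden units, instead of edges, are retained independently with probability $p$. Keep the same windows. Call a hidden unit complete at time $t$ if all its incoming edges lie in the first $t$ windows, and let $\mathcal F_t$ be generated by the masks of these units. Call an interval $t$-flat if their masked activations are affine on it. On a $(t-1)$-flat interval, the contribution of earlier windows to each preactivation is affine, so the proof of Lemma~\ref{lem:window} applies. At most $\ell$ units become complete at time $t$. They are all dropped with probability at least $(1-p)^\ell$, and then $X_t=X_{t-1}$. The rest of the proof is unchanged. We do not claim the upper bound for node dropout, because Lemma~\ref{lem:bundle} relies on single counter units.

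\paragraph{High input dimension.}
Suppose that accuracy is required only on a prescribed finite set, such as $\{0,1\}^d$. For generic $(\xi,\zeta)$ this set has no exceptional point, so one copy suffices in the proof of Theorem~\ref{thm:realize}, with $L_0=\lceil\log(64J/\delta)\rceil$. The size is then
\[
 C_p\Bigl[(W\sqrt m+dm)\,e^{C\sqrt{\log m}}+\varepsilon^{-2}\log(1/\delta)\Bigr].
\]
The constant depends neither on $d$ nor on the number of points.

\section{Discussion}

The three terms in Corollary~\ref{cor:match} have different causes. The term $\varepsilon^{-2}\log(1/\delta)$ is paid once, at the output. The term of order $m$ is needed to keep the input connected to the output. The factor $\sqrt m$ is the cost of keeping unrelated real weights available to a computation that may be delayed.

Skip connections are necessary for the upper bound. Suppose that a network of depth $L$ and size $S\le N\log^2N$ has edges only between adjacent layers. On a line it has at most $(1+S/L)^L$ affine pieces. Approximating $f_{N,\tau}$ requires at least $2^{N-1}$ pieces, so $L=\Omega(N/\log\log N)$. By \cite[Theorem B.1]{yao}, a successful network of this kind has $\Omega_p(L\log L)$ edges. Hence layered dropout networks need size $\Omega_p(N\log N/\log\log N)$ for this target.

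Several questions remain. The bounds differ by a factor $e^{O(\sqrt{\log m})}$, and we have not optimized the dependence on $p$ or $d$. The lower bound gives no estimate for $\tau$. It therefore leaves open whether the overhead can be smaller when the original weights have few bits. We also do not know whether the exponent $1/2$ can be attained while depth is preserved. Finally, the construction uses exact real arithmetic and very large constants. It describes the limits of the model and is not a proposal for training or hardware.

\subsection{Conclusion}

Every ReLU network on a fixed-dimensional cube can be made to withstand edge dropout, at any positive retention probability, with overhead $(\log W)^{1/2+o(1)}$ and an additive cost for the output. A composition of trapezoid maps in one variable shows that the exponent $1/2$ cannot be lowered.

\end{document}
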